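\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\X}{\mathbf X}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{The Sample Complexity of Reinforcement Learning with LTL Objectives Is Doubly Exponential in the Formula Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

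\begin{document}
\maketitle

\begin{abstract}
Linear temporal logic (LTL) is a standard language for specifying tasks in reinforcement learning. LTL objectives are learnable when the positive transition probabilities are at least a known $p$. Existing guarantees, however, depend on an automaton that can be doubly exponentially larger than the formula, and existing lower bounds do not grow with the formula. We determine how the sample complexity depends on the formula size $m$. With a generative model and a fixed number of states and actions, $2^{2^{\Theta(m)}}p^{-1}\varepsilon^{-2}\log(1/\eta)$ samples are necessary and sufficient to learn an $\varepsilon$-optimal policy with confidence $1-\eta$. The lower bound holds for every algorithm, on an environment with twelve states, five actions and one unknown coin. In contrast, the factor is only $2^{\Theta(m)}$ for evaluating a formula on an unknown Markov chain, and for learning the best stationary policy. Both results are cases of one law: for policies with $M$ memory states, the factor is polynomially related to $2^m\min\{M,2^{2^{\Theta(m)}}\}$.
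\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually describes a task by a reward function. Many tasks are easier to state as requirements on the order of events: collect the parts before assembling them, never enter a hazardous region, return to the charger again and again. Linear temporal logic (LTL) \citep{pnueli} expresses such requirements directly. A substantial literature studies how to maximize the probability of satisfying an LTL formula in an unknown Markov decision process (MDP) \citep{fu,brazdil,hahn,voloshin,perez}.

Without assumptions on the environment, this problem has no finite sample complexity, because an arbitrarily rare transition can decide whether the formula holds \citep{yang,alur}. A common remedy is to assume a lower bound $p$ on the positive transition probabilities. The known guarantees then translate the formula into an automaton and learn in the product of the automaton and the MDP. For a formula of size $m$, the automaton can have $2^{2^{\Omega(m)}}$ states.

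This blow-up reflects a real computational cost \citep{cy}. It is less clear that it should cost any data. The automaton is known to the learner, and all unknown parameters belong to the MDP. What matters statistically is how strongly the formula amplifies errors in those parameters.

\begin{example}[A Race Between Streaks]\label{ex:race}
An operation succeeds with unknown probability $a$ and fails with probability $b=1-a$. The task is to achieve $k$ consecutive successes before $k$ consecutive failures, which is an LTL formula of size $O(k)$. The odds of completing the task are
\[
\frac{a^{k-1}(1-b^k)}{b^{k-1}(1-a^k)}.
\]
Near $a=1/2$ the race lasts about $2^k$ steps. Yet it is enough to know $a$ to within order $1/k$, so order $k^2$ samples determine the success probability to constant accuracy.
\end{example}

A long horizon therefore does not by itself make a formula hard to learn. The size of the specification is a parameter in the PAC definition of \citet{alur}, but to our knowledge its effect has not been determined. For fixed $p$, the known results allow anything from polynomial to doubly exponential growth in $m$. They leave the same range open for evaluating a formula on an unknown Markov chain.

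We settle both questions, and the answers differ. Policy learning requires $2^{2^{\Omega(m)}}$ samples, even at constant accuracy, in an MDP of constant size whose positive transition probabilities are all at least $1/5$. No algorithm can avoid the double exponential, whether or not it builds an automaton. For Markov chains we lower the upper bound by one exponential, to $2^{O(m)}$, and we prove a matching lower bound. We also show that the memory of the policy accounts for the difference: the sample complexity of competing with policies that have $M$ memory states is polynomially related to $2^mM$, until $M$ becomes doubly exponential. Table~\ref{tab:comparison} compares these results with earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Type} & \textbf{Ref.} & \textbf{Task} & \textbf{Dependence on $m$}\\
\midrule
Upper bound & \citet{perez} & all policies & $\mathrm{poly}(2^{2^{O(m)}},\text{recurrence time})$\\
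Upper bound & via \citet{chatterjee} & all policies, or chain evaluation & $2^{2^{O(m)}}$\\
Upper bound & Theorem~\ref{thm:upper} & stationary policies, or chain evaluation & $4^m$\\
Upper bound & Theorem~\ref{thm:upper} & $M$ memory states & $4^m\min\{M,2^{2^{O(m)}}\}^4$\\
\midrule
Lower bound & \citet{yang} & all policies & none (diverges as $p\downarrow0$)\\
Lower bound & Theorem~\ref{thm:lower} & all policies & $2^{2^{\Omega(m)}}$\\
Lower bound & Theorem~\ref{thm:lower} & stationary policies, or chain evaluation & $2^{\Omega(m)}$\\
Lower bound & Theorem~\ref{thm:lower} & $M$ memory states & $2^{\Omega(m)}+\min\{M,2^{2^{\Omega(m)}}\}$\\
\bottomrule
\end{tabular}
\caption{Dependence of the sample complexity on the formula size, for fixed state and action spaces. All of our upper and lower bounds carry the same further factor $p^{-1}\varepsilon^{-2}\log(1/\eta)$.}
\label{tab:comparison}
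\end{table}

The upper bound works on the event that every transition probability is estimated with small relative error. \citet{li}, refining \citet{wang}, use this event to control robust Bellman operators uniformly over randomized policies without a covering argument, and it plays that role here too. Our new step is a perturbation bound for LTL that avoids deterministic automata. The truth values of the subformulas evolve deterministically backward in time, so we apply the Markov chain tree theorem to a time-reversed chain that is only exponentially large.

For the lower bound, a formula of size $m$ asks the policy to track a random walk over a doubly exponential range. The formula cannot check so large a counter. It checks the counter modulo a random $O(m)$-bit integer, which the environment reveals only after the policy has stopped. This is enough to make the optimal value depend on a doubly exponentially small bias.

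Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:model} defines the learning problem. Section~\ref{sec:bounds} states the upper and lower bounds. All proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

Three lines of work are closest to ours.

\textbf{Learning with LTL objectives:} The PAC bounds of \citet{fu} and \citet{perez} involve the size of the product MDP and a mixing or recurrence time. \citet{brazdil}, \citet{ashok} and \citet{voloshin} assume a lower bound on the positive transition probabilities, as do \citet{daca} for Markov chains. Recent work concentrates on reachability, to which LTL reduces through the product construction \citep{svoboda,pala,chang}. The impossibility results of \citet{yang} and \citet{alur} fix the formula and let a transition probability tend to zero. We fix the size of the environment and let the formula grow.

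\textbf{Relative perturbation bounds:} The tree formulas of \citet{fw} show that stationary and exit distributions are stable under small relative changes of a kernel, however slowly it mixes \citep{ocinneide}. \citet{solan} and \citet{chatterjee} extend this to stochastic games and parity objectives, and \citet{kpr} apply such bounds to learning. Applied to the product with a deterministic automaton, these results already give a doubly exponential upper bound. We do not claim that bound as new. The same argument remains doubly exponential for Markov chains.

\textbf{Complexity of probabilistic verification:} \citet{cy} show that LTL model checking is PSPACE-complete for Markov chains and 2EXPTIME-complete for MDPs. Our separation is a statistical counterpart of theirs. It does not follow from their hardness results, which concern properties determined by the transition graph. That graph can be learned from $\widetilde O(|\cS||\cA|/p)$ samples. We do borrow several devices from this area. \citet{couvreur} use backward determinism to compute satisfaction probabilities. Random spot checks of a long transcript appear in \citet{cy}, and comparing blocks with a word at the end of the trace appears in \citet{kv}. Fingerprints modulo a random number go back to \citet{freivalds}, and clocks made of runs of heads to \citet{gill}. \citet{condon} use secret fingerprints to let a small verifier check a prover's much larger memory.

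\section{Learning Markov Decision Processes with LTL Objectives}\label{sec:model}

\subsection{Markov Decision Processes and Policies with Memory}

A labeled MDP has a finite state space $\cS$, a finite action space $\cA$, an initial state $s_0$, and a kernel $P=\{P_{s,a}\}$, where each $P_{s,a}$ is a distribution on $\cS$. Each state is labeled with a set of atomic propositions. A labeled Markov chain is the case $|\cA|=1$.

Let $\Pi_\infty$ be the class of all randomized history-dependent policies. For an integer $M\geq1$, a policy in $\Pi_M$ keeps a memory state $Z_t\in\{1,\dots,M\}$, with $Z_0=1$. At time $t$ it draws the action and the next memory state from a distribution $\pi(a,z'\mid S_t,Z_t)$. Thus $\Pi_1$ consists of the stationary randomized policies. Under $\pi\in\Pi_M$, the pair $(S_t,Z_t)$ is a Markov chain with kernel
\begin{equation}\label{eq:induced}
R^\pi_P\big((s,z),(s',z')\big)=\sum_{a\in\cA}\pi(a,z'\mid s,z)\,P_{s,a}(s').
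\end{equation}

\subsection{LTL Objectives}

LTL formulas are built from $\st{true}$ and the atomic propositions using $\neg$, $\wedge$, $\X$ and $\U$. They are evaluated at positions of an infinite path $s_0s_1\cdots$. A proposition holds at $t$ if it labels $s_t$. The formula $\X\psi$ holds at $t$ if $\psi$ holds at $t+1$. The formula $\psi_1\U\psi_2$ holds at $t$ if $\psi_2$ holds at some $t'\geq t$ and $\psi_1$ holds at $t,\dots,t'-1$. We use the usual Boolean abbreviations, along with $\F\psi=\st{true}\U\psi$ and $\G\psi=\neg\F\neg\psi$.

The \emph{size} $|\varphi|$ is the number of distinct subformulas of $\varphi$. Remark~\ref{rem:length} discusses written length.

\begin{definition}[Values]
Given $\varphi$, let $V_P^\pi$ be the probability that $\varphi$ holds at position $0$ under the kernel $P$ and the policy $\pi$. For $M\in\{1,2,\dots,\infty\}$, let $V^*_{P,M}=\sup_{\pi\in\Pi_M}V_P^\pi$.
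\end{definition}

We use two classical facts.
\begin{itemize}
\item[(F1)] There are integers $Q_m=2^{2^{O(m)}}$ such that $V^*_{P,\infty}=V^*_{P,Q_m}$ for every MDP and every formula of size at most $m$. Indeed, such a formula has an equivalent deterministic parity automaton with at most $Q_m$ states \citep{vw,piterman}, and the product MDP has a memoryless optimal policy \citep{cjh}.
\item[(F2)] In a finite labeled Markov chain, whether an LTL formula has positive probability from a given state depends only on the labels and on which transitions have positive probability \citep{cy}.
\end{itemize}

\subsection{Generative Model and the Plug-in Estimator}

A query $(s,a)$ to the generative model returns an independent sample from $P_{s,a}$. A kernel is \emph{$p$-bounded} if each of its entries is either zero or at least $p$. The learner knows $\varphi$, $M$, $p$, and everything about the MDP except its kernel.

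\begin{definition}[Correct Learners]
A learner makes adaptive queries, stops almost surely, and outputs a policy $\hat\pi\in\Pi_M$. It is \emph{$(\varepsilon,\eta)$-correct} if, for every $p$-bounded kernel $P$, we have $V_P^{\hat\pi}\geq V^*_{P,M}-\varepsilon$ with probability at least $1-\eta$.
\end{definition}

\begin{definition}[Plug-in Estimator]\label{def:plugin}
Suppose $|\varphi|\leq m$, and let $\bar M=\min\{M,Q_m\}$. Query each pair $n$ times, and let $\hat P$ be the kernel of empirical frequencies. Output any $\hat\pi\in\Pi_{\bar M}$ with $V_{\hat P}^{\hat\pi}\geq e^{-\varepsilon/3}V^*_{\hat P,\bar M}$.
\end{definition}

For nonnegative numbers, write $x'\asymp_\delta x$ if $e^{-\delta}x\leq x'\leq e^\delta x$. For vectors and kernels the relation is entrywise, so it implies equal supports. It is preserved by nonnegative linear combinations, and the subscripts add under products. The upper bound needs only one concentration statement.

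\begin{proposition}\label{prop:conc}
Let $P$ be $p$-bounded and $\delta\in(0,1]$. If $n\geq12p^{-1}\delta^{-2}\log(2|\cS|^2|\cA|/\eta)$, then $\hat P\asymp_\delta P$ with probability at least $1-\eta$.
\end{proposition}

The proof is in Appendix~\ref{app:conc}.

\section{Sample Complexity Bounds in Terms of the Formula Size}\label{sec:bounds}

Both bounds come from measuring how much a satisfaction probability can change under a small relative change of the kernel.

\subsection{The Upper Bound}

We begin with Markov chains.

\begin{proposition}\label{prop:chain}
Let $R$ and $R'$ be Markov kernels on the same $N$ labeled states, with $R'\asymp_\delta R$. For every initial state and every formula $\varphi$ with $|\varphi|\leq m$,
\[
\Pr\nolimits_{R'}(\varphi)\asymp_{12N^22^m\delta}\Pr\nolimits_R(\varphi).
\]
\end{proposition}

The proof is in Appendix~\ref{app:chain}. By \eqref{eq:induced}, a relative error bound on $P$ passes to the chains induced by all finite-memory policies at once. This gives the following theorem, proved in Appendix~\ref{app:upper}.

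\begin{theorem}\label{thm:upper}
Let $P$ be $p$-bounded, $|\varphi|\leq m$, $M\in\{1,2,\dots,\infty\}$ and $\varepsilon,\eta\in(0,1)$. Put $\bar M=\min\{M,Q_m\}$ and $\Lambda=12|\cS|^2\bar M^22^m$. If
\[
n\geq\frac{108\,\Lambda^2}{p\,\varepsilon^2}\log\frac{2|\cS|^2|\cA|}{\eta},
\]
then, with probability at least $1-\eta$, the plug-in estimator satisfies
\[
V_{\hat P}^\pi\asymp_{\varepsilon/3}V_P^\pi\quad\text{for all }\pi\in\Pi_{\bar M},
\qquad\text{and}\qquad
V_P^{\hat\pi}\geq(1-\varepsilon)V^*_{P,M}.
\]
\end{theorem}

\begin{remark}
For $M=1$, a total of $\widetilde O(|\cS|^5|\cA|4^mp^{-1}\varepsilon^{-2})$ samples suffices to learn a near-optimal stationary policy. With $|\cA|=1$, the same samples evaluate every formula of size at most $m$ on the chain. The error is relative, so the guarantee is informative however small the satisfaction probability is.
\end{remark}

\subsection{The Lower Bound}\label{sec:lower}

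All hard instances use the same twelve states and five actions:
\begin{gather*}
\cS=\{\st{start},\st{win},\st{lose},\st{toss},\st h,\st t,\#,\st0,\st1,\st{stop},\st0',\st1'\},\qquad
\cA=\{\st{toss},\#,\st0,\st1,\st{stop}\}.
\end{gather*}
Each state is labeled by its own name, and $s_0=\st{start}$. Fix $p\in(0,1/5]$. For $|\theta|\leq1/2$ and $\beta\in[1/4,3/4]$, define the kernel $P_{\theta,\beta}$ as follows.
\begin{itemize}
\item At $\st{start}$, the action $\st{toss}$ leads to the state $\st{toss}$. We call this choice \emph{playing}. Any other action leads to $\st{win}$ with probability $\beta$ and to $\st{lose}$ otherwise. These two states are absorbing.
\item At $\st{toss}$, under every action, the process moves to $\st h$ with probability $2p(1+\theta)$, moves to $\st t$ with probability $2p(1-\theta)$, and otherwise stays.
\item At $\st{stop}$, $\st0'$ and $\st1'$, under every action, the next state is uniform on $\{\st0',\st1'\}$.
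\item At $\st h,\st t,\#,\st0,\st1$ there are two variants. In the \emph{active} family, the next state is the one named by the action. In the \emph{passive} family, it is uniform on $\{\st{toss},\st0,\st1\}$ under every action.
\end{itemize}
All of these kernels are $p$-bounded. We read $\st h$ as $+1$ and $\st t$ as $-1$, so each exit from $\st{toss}$ is an independent coin with mean $\theta$. In the active family, the policy may write any text between two coins. When it stops, the environment produces fair random bits.

\begin{definition}[Sharp Formulas]
Fix a family and a value of $M$. Let $\varphi$ be true on the path $\st{start}\,\st{win}^\omega$ and false on $\st{start}\,\st{lose}^\omega$. Let $v(\theta)$ be the supremum of $V^\pi_{P_{\theta,\beta}}$ over the policies in $\Pi_M$ that play with probability one. It does not depend on $\beta$. For $\Delta\in(0,1/2]$, we call $\varphi$ \emph{$\Delta$-sharp} if $v(-\Delta)\leq1/4$ and $v(\Delta)\geq3/4$.
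\end{definition}

A sharp formula forces the learner to estimate $\theta$ accurately before it can decide whether to play.

\begin{lemma}\label{lem:testing}
Let $\varphi$ be $\Delta$-sharp, $\varepsilon\leq1/12$ and $\eta\leq1/6$. Every $(\varepsilon,\eta)$-correct learner makes at least
\[
\frac{\log(1/\eta)}{25000\,p\,\Delta^2\varepsilon^2}
\]
queries in expectation on some $P_{\theta,\beta}$. The same bound holds for estimating $V^*_{P,M}$, or $v(\theta)$, to within $\varepsilon$ with probability $1-\eta$.
\end{lemma}

The proof is in Appendix~\ref{app:testing}. It remains to construct small sharp formulas. In the next three statements, $C_0$ is a sufficiently large absolute constant.

\begin{proposition}\label{prop:passive}
For every integer $k\geq1$, there is a formula of size at most $C_0k$ that is $2^{-k}$-sharp in the passive family, for every $M$.
\end{proposition}

\begin{proposition}\label{prop:active}
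For every integer $L\geq2$, there is a formula of size at most $C_0\log_2L$ that is $2^{1-L}$-sharp in the active family, for every $M\geq2^LL^{C_0}$, including $M=\infty$.
\end{proposition}

The proofs are in Appendices~\ref{app:passive} and~\ref{app:active}. In Appendix~\ref{app:lower} we combine them with Lemma~\ref{lem:testing} to obtain our main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $m\geq C_0$ and $M\in\{1,2,\dots,\infty\}$, there is a formula of size at most $m$ over the twelve states above such that, for all $p\leq1/5$, $\varepsilon\leq1/12$ and $\eta\leq1/6$, every $(\varepsilon,\eta)$-correct learner makes at least
\[
c\,\max\Big\{2^{m/C_0},\ \min\big\{M,\,2^{2^{m/C_0}}\big\}\Big\}\,\frac{\log(1/\eta)}{p\,\varepsilon^2}
\]
queries in expectation on some $p$-bounded kernel. The same bound holds for estimating $V^*_{P,M}$ to within $\varepsilon$. The bound for $M=1$ also holds for estimating the satisfaction probability in a twelve-state Markov chain.
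\end{theorem}

\begin{remark}
Fix $|\cS|\geq12$ and $|\cA|\geq5$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax sample complexity is
\[
2^{2^{\Theta(m)}}\,\frac{\log(1/\eta)}{p\,\varepsilon^2}\quad\text{for }M=\infty,
\qquad
2^{\Theta(m)}\,\frac{\log(1/\eta)}{p\,\varepsilon^2}\quad\text{for }M=1\text{ and for Markov chains}.
\]
One query simulates one step of interaction. The lower bounds therefore also apply to the number of environment steps of an online learner, with or without resets.
\end{remark}

\begin{remark}\label{rem:length}
The written length of a formula is at least its size, so Theorem~\ref{thm:upper} holds for written length as well. Our hard formulas use a bounded number of nested substitutions. Their arithmetic consists of addition, subtraction and comparison, which have Boolean formulas of polynomial length. They can therefore be written out with polynomial overhead. In terms of written length $\ell$, the lower bound for policy learning is $2^{2^{\ell^{\Omega(1)}}}$.
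\end{remark}

\section{Conclusion and Future Work}

We have shown that learning a policy for an LTL objective takes doubly exponentially many samples in the formula size, while evaluating the formula on a Markov chain takes singly exponentially many. The memory of the policy interpolates between the two. The dependence on $p$, $\varepsilon$ and $\eta$ is tight. We have not matched the constants in the exponents or the polynomial dependence on $|\cS|$, $|\cA|$ and $M$. In particular, we do not know whether $N^2$ can be replaced by $N$ in Proposition~\ref{prop:chain}. It would also be useful to classify the fragments of LTL for which policy learning has polynomial sample complexity.

\clearpage
\appendix
\section*{Supplementary Materials}

\section{Proofs for the Upper Bound}

\subsection{Proof of Proposition~\ref{prop:conc}}\label{app:conc}

\begin{proof}
Entries of $P$ that are zero are estimated exactly. For a positive entry, the multiplicative Chernoff bound gives
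\[
\Pr\Big(|\hat P_{s,a}(s')-P_{s,a}(s')|>\tfrac\delta2P_{s,a}(s')\Big)\leq2e^{-np\delta^2/12}.
\]
Take a union bound over at most $|\cS|^2|\cA|$ entries. The claim follows because $e^{-\delta}\leq1-\delta/2$ and $1+\delta/2\leq e^\delta$ for $\delta\in(0,1]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

A \emph{rate matrix} on a finite set $\cV$ is a map $\Gamma:\cV\times\cV\to[0,\infty)$. Its graph has an edge $u\to u'$ when $\Gamma(u,u')>0$. A strictly positive vector $y$ is \emph{balanced} for $\Gamma$ if
\[
y(u)\sum_{u'}\Gamma(u,u')=\sum_{u'}y(u')\Gamma(u',u)\qquad\text{for all }u\in\cV.
\]
We use two elementary observations. First, the two sides have the same sum over $u$, so balance at all vertices but one implies balance at the last. Second, if a balanced vector exists, then $y(u)\Gamma(u,u')$ is a circulation. Every edge then lies on a cycle, so no edge joins two different strongly connected components.

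The next lemma is a standard consequence of the Markov chain tree theorem; compare \citet{ocinneide}.

\begin{lemma}\label{lem:tree}
Let $\Gamma$ have a strongly connected graph, and suppose that $\Gamma'(u,\cdot)\asymp_{\kappa_u}\Gamma(u,\cdot)$ for each $u$. Let $y$ and $y'$ be balanced for $\Gamma$ and $\Gamma'$, and suppose that they have the same sum over some nonempty subset of $\cV$. Then $y'\asymp_{2\bar\kappa}y$, where $\bar\kappa=\sum_u\kappa_u$.
\end{lemma}

\begin{proof}
By the tree theorem \citep[Chapter~6]{fw}, $y(u)$ is proportional to the sum, over spanning trees directed toward $u$, of the product of the rates on the tree. A tree uses at most one edge out of each vertex. Each such sum therefore changes by a factor in $[e^{-\bar\kappa},e^{\bar\kappa}]$ when $\Gamma$ is replaced by $\Gamma'$. Hence any two of the ratios $y'(u)/y(u)$ are within a factor $e^{2\bar\kappa}$ of each other. By the condition on sums, some ratio is at least one and some ratio is at most one.
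\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Put $\kappa=3N\delta$. We write $x',\mu',g',\Gamma'$ for the objects below when they are built from $R'$. The two chains have the same graph, and hence the same recurrent classes.

\medskip\noindent\textbf{Step 1: The backward recursion.}
The \emph{type} $\tau_t$ of a path at time $t$ is the set of subformulas of $\varphi$ that hold at $t$. There are at most $2^m$ types. For a state $s$ and a set $\tau'$ of subformulas, define $\tau=\pre(s,\tau')$ by induction on subformulas:
\begin{itemize}
\item propositions are read from the label of $s$, and Boolean connectives are evaluated within $\tau$;
\item $\X\psi\in\tau$ if and only if $\psi\in\tau'$;
\item $\psi_1\U\psi_2\in\tau$ if and only if $\psi_2\in\tau$, or both $\psi_1\in\tau$ and $\psi_1\U\psi_2\in\tau'$.
\end{itemize}
Every path satisfies $\tau_t=\pre(S_t,\tau_{t+1})$. Let $x(s,\tau)$ be the probability that $\tau_0=\tau$ when the chain starts at $s$. By the Markov property,
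\begin{equation}\label{eq:rec}
x(s,\tau)=\sum_{s',\tau'}R(s,s')\,\ind{\tau=\pre(s,\tau')}\,x(s',\tau'),
\qquad\sum_\tau x(s,\tau)=1.
\end{equation}
The event $\{\tau_0=\tau\}$ is described by an LTL formula, so $x$ and $x'$ have the same support by (F2). Equation~\eqref{eq:rec} also gives
\begin{equation}\label{eq:closed}
x(s',\tau')>0\ \text{ and }\ R(s,s')>0\quad\Longrightarrow\quad x\big(s,\pre(s,\tau')\big)>0.
\end{equation}
Since $\Pr_R(\varphi)=\sum_{\tau\ni\varphi}x(s_0,\tau)$, it suffices to compare $x(s_0,\cdot)$ with $x'(s_0,\cdot)$.

\medskip\noindent\textbf{Step 2: Recurrent states.}
Let $C$ be a recurrent class, with stationary distribution $\mu$. Lemma~\ref{lem:tree}, applied to the restriction of $R$ to $C$, gives $\mu'\asymp_{2N\delta}\mu$. On $\cV=\{(s,\tau):s\in C,\ x(s,\tau)>0\}$, define the time-reversed rates
\[
\Gamma\big((s',\tau'),(s,\tau)\big)=\mu(s)R(s,s')\,\ind{\tau=\pre(s,\tau')}.
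\]
Then $\Gamma'\asymp_\kappa\Gamma$. By \eqref{eq:closed}, the total rate out of $(s',\tau')$ is $\sum_{s\in C}\mu(s)R(s,s')=\mu(s')$. Multiplying \eqref{eq:rec} by $\mu(s)$ now shows that $x$ is balanced for $\Gamma$.

We claim that the graph of $\Gamma$ is strongly connected. Let $\cV_1$ be a strongly connected component, and let $E_t$ be the event $(S_t,\tau_t)\in\cV_1$. Start the chain in $C$. Almost surely, every $(S_t,\tau_t)$ lies in $\cV$, and there is an edge from $(S_{t+1},\tau_{t+1})$ to $(S_t,\tau_t)$. No edge joins different components, so $E_t=E_0$ almost surely.

It follows that $h(s)=\Pr(E_0\mid S_0=s)$ satisfies $h=Rh$ on $C$, so $h$ is constant on $C$. Moreover, $\Pr(E_0\mid S_0,\dots,S_t)=h(S_t)$ for all $t$. By L\'evy's zero--one law, the constant is $0$ or $1$. It is positive because $x>0$ on $\cV_1$. Thus every component has probability one, and there is only one component.

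By the normalization in \eqref{eq:rec}, Lemma~\ref{lem:tree} applies and gives
\begin{equation}\label{eq:recurrent}
x'(s,\cdot)\asymp_{2|C|2^m\kappa}x(s,\cdot)\qquad\text{for all }s\in C.
\end{equation}
This proves the proposition when $s_0$ is recurrent.

\medskip\noindent\textbf{Step 3: Transient states.}
Suppose that $s_0$ is transient. Let $D$ be the set of transient states reachable from $s_0$, including $s_0$. Every successor of a state in $D$ is either in $D$ or recurrent. Let $g(s)\in(0,\infty)$ be the expected number of visits to $s\in D$. Then
\begin{equation}\label{eq:green}
g(s')=\ind{s'=s_0}+\sum_{s\in D}g(s)R(s,s')\qquad\text{for }s'\in D.
\end{equation}
Merge the states outside $D$ into one vertex $*$, whose only outgoing rate is $1$, to $s_0$. The resulting graph is strongly connected. By \eqref{eq:green}, the vector $g$ with $g(*)=1$ is balanced. Lemma~\ref{lem:tree} gives $g'\asymp_{2N\delta}g$.

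Now let $\cV=\{*\}\cup\{(s,\tau):s\in D,\ x(s,\tau)>0\}$, with the rates
\begin{align*}
\Gamma\big((s',\tau'),(s,\tau)\big)&=g(s)R(s,s')\,\ind{\tau=\pre(s,\tau')},\\
\Gamma\big((s',\tau'),*\big)&=\ind{s'=s_0},\\
\Gamma\big(*,(s,\tau)\big)&=g(s)\sum_{s'\notin D}\sum_{\tau'}R(s,s')\,\ind{\tau=\pre(s,\tau')}\,x(s',\tau'),
\end{align*}
and $\Gamma(*,*)=0$. By \eqref{eq:closed} and \eqref{eq:green}, the total rate out of $(s',\tau')$ is $g(s')$. Set $x(*)=x'(*)=1$. Multiplying \eqref{eq:rec} by $g(s)$ shows that $x$ is balanced at every $(s,\tau)$, and hence also at $*$.

Every vertex $(s,\tau)$ can reach $*$, by following a path of the chain from $s_0$ to $s$ in reverse. No edge joins different components, so the graph is strongly connected.

Each row other than $*$ changes with exponent at most $\kappa$. By \eqref{eq:recurrent}, the row of $*$ changes with exponent at most $\kappa+2(N-|D|)2^m\kappa$. The exponents sum to at most
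\[
|D|2^m\kappa+\kappa+2(N-|D|)2^m\kappa\leq2N2^m\kappa.
\]
Lemma~\ref{lem:tree} gives $x'\asymp_{4N2^m\kappa}x$ on $\cV$, and $4N2^m\kappa=12N^22^m\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $\delta=\varepsilon/(3\Lambda)$. By Proposition~\ref{prop:conc}, $\hat P\asymp_\delta P$ with probability at least $1-\eta$. On this event, \eqref{eq:induced} gives $R^\pi_{\hat P}\asymp_\delta R^\pi_P$ for every $\pi\in\Pi_{\bar M}$. Give $(s,z)$ the label of $s$, and apply Proposition~\ref{prop:chain} with $N=|\cS|\bar M$. This yields $V^\pi_{\hat P}\asymp_{\varepsilon/3}V^\pi_P$ for all such $\pi$. Consequently,
\[
V_P^{\hat\pi}\geq e^{-\varepsilon/3}V_{\hat P}^{\hat\pi}\geq e^{-2\varepsilon/3}V^*_{\hat P,\bar M}\geq e^{-\varepsilon}V^*_{P,\bar M}.
\]
By (F1), $V^*_{P,\bar M}=V^*_{P,M}$. Finally, $e^{-\varepsilon}\geq1-\varepsilon$.
\end{proof}

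\section{Proofs for the Lower Bound}

\subsection{Proof of Lemma~\ref{lem:testing}}\label{app:testing}

\begin{proof}
\textbf{Step 1: Two nearby kernels.}
Let $J=\lfloor1/(12\varepsilon)\rfloor$, so that $J\geq1/(24\varepsilon)$. Divide $[-\Delta,\Delta]$ into $J$ equal intervals. Let $\bar v$ be $v$ clipped to $[1/4,3/4]$. Since $\bar v(\Delta)-\bar v(-\Delta)=1/2$, one of the intervals $[\theta_0,\theta_1]$ satisfies
\[
\bar v(\theta_1)-\bar v(\theta_0)\geq\frac1{2J}\geq6\varepsilon,
\qquad\theta_1-\theta_0\leq48\Delta\varepsilon.
\]
Let $\beta$ be the midpoint of $\bar v(\theta_0)$ and $\bar v(\theta_1)$. We have $\bar v(\theta_0)<3/4$, so $v(\theta_0)\leq\bar v(\theta_0)$. Similarly, $v(\theta_1)\geq\bar v(\theta_1)$. Hence
\[
v(\theta_0)\leq\beta-3\varepsilon,\qquad v(\theta_1)\geq\beta+3\varepsilon.
\]

\medskip\noindent\textbf{Step 2: A correct learner distinguishes them.}
Suppose that $\pi\in\Pi_M$ plays with probability $\alpha$. The state $\st{start}$ is visited only once, so conditioning the first decision on playing gives another policy in $\Pi_M$ whenever $\alpha>0$. Under $P=P_{\theta,\beta}$ we therefore have
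\[
V_P^\pi\leq\alpha v(\theta)+(1-\alpha)\beta,\qquad V^*_{P,M}=\max\{v(\theta),\beta\}.
\]
An $\varepsilon$-optimal policy must have $\alpha\leq1/3$ under $\theta_0$, and $\alpha\geq2/3$ under $\theta_1$. A correct learner thus gives a test between the two kernels with both error probabilities at most $\eta$. So does an $\varepsilon$-accurate estimator of $V^*_{P,M}$ or of $v(\theta)$, because each of these quantities differs by at least $3\varepsilon$ between the kernels.

\medskip\noindent\textbf{Step 3: The cost of the test.}
The kernels differ only at the state $\st{toss}$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, one query there has divergence at most
\[
\frac{4p(\theta_1-\theta_0)^2}{1-\theta_1^2}\leq\frac{16}{3}p(48\Delta\varepsilon)^2=12288\,p\Delta^2\varepsilon^2.
\]
For an adaptive test with both errors at most $\eta$, the expected sum of the divergences of its queries under $\theta_0$ is at least $\log(1/(2.4\eta))$ \citep[Lemma~1]{kaufmann}. For $\eta\leq1/6$, this is at least $\frac12\log(1/\eta)$. Dividing by the divergence of one query gives the claim.
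\end{proof}

\subsection{Proof of Proposition~\ref{prop:passive}}\label{app:passive}

Both constructions use the abbreviations
\[
\mathrm{coin}=\st h\vee\st t,\qquad
b_j=\X^j(\st1\vee\st1'),\qquad
\mathrm{Next}(\psi)=\X\big(\neg\mathrm{coin}\U(\mathrm{coin}\wedge\psi)\big).
\]
The formula $b_j$ reads the bit $j$ positions ahead. The formula $\mathrm{Next}(\psi)$ gives the truth value of $\psi$ at the next coin, and is false if there is none. Together, $b_1,\dots,b_j$ have $O(j)$ subformulas. Each use of $\mathrm{Next}$ adds $O(1)$ more.

A tuple of formulas evaluates at each position to a bit vector, which we also read as an integer. Substituting formulas for the inputs of a Boolean circuit with $g$ gates of fan-in at most two gives formulas for its outputs, and adds $O(g)$ subformulas. We write $[\,\cdot\,]$ for an arithmetic condition expressed in this way. Addition, subtraction, comparison and selection on $k$-bit integers all have circuits with $O(k)$ gates.

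\begin{proof}[Proof of Proposition~\ref{prop:passive}]
Let $\mathbf b=(b_1,\dots,b_k)$, and let $\mathbf b^+$ be obtained by applying $\mathrm{Next}$ to each component. For $e\in\{\st h,\st t\}$, define
\begin{align*}
\mathrm{ok}&=\X^{k+1}\st{toss}\wedge\bigwedge_{j=1}^k\X^j(\st0\vee\st1),\\
\mathrm{lad}_e&=e\wedge[\mathbf b=0]\wedge\Big(\big(\mathrm{coin}\to(e\wedge\mathrm{ok}\wedge[\mathbf b^+=\mathbf b+1])\big)\U\big(e\wedge\mathrm{ok}\wedge[\mathbf b=2^k-1]\big)\Big),\\
\varphi&=\F\,\st{win}\vee\big(\neg\mathrm{lad}_{\st t}\U\mathrm{lad}_{\st h}\big).
\end{align*}
The addition is over the integers, without wraparound. The formula $\varphi$ has size $O(k)$. It is true on $\st{start}\,\st{win}^\omega$ and false on $\st{start}\,\st{lose}^\omega$.

After playing, the policy has no influence in the passive family. From the first coin onward, the path splits into i.i.d.\ blocks. Each block consists of a coin, a possibly empty bit string, and a stay at $\st{toss}$. The bit strings are independent of the coins.

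Call $2^k$ consecutive blocks a \emph{ladder} if their strings are the $k$-bit encodings of $0,1,\dots,2^k-1$, in this order. Almost surely there are infinitely many ladders. They are disjoint, because $0$ occurs only at the beginning of a ladder. The formula $\mathrm{lad}_e$ holds exactly at the first coin of a ladder whose coins all equal $e$.

Condition on the bit strings. Independently, each ladder is all heads with probability $((1+\theta)/2)^{2^k}$ and all tails with probability $((1-\theta)/2)^{2^k}$. The formula $\varphi$ says that the first kind occurs before the second, so
\[
v(\theta)=\bigg(1+\Big(\frac{1-\theta}{1+\theta}\Big)^{2^k}\bigg)^{-1}.
\]
For $\theta\in[0,1)$ we have $(1-\theta)/(1+\theta)\leq e^{-2\theta}$. Therefore $v(2^{-k})\geq1/(1+e^{-2})>3/4$, and $v(-2^{-k})=1-v(2^{-k})<1/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:active}}\label{app:active}

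We need a fingerprinting bound in which the modulus is a uniformly random integer, not necessarily a prime. Its proof is in Appendix~\ref{app:finger}.

\begin{lemma}\label{lem:finger}
Let $B\geq40$ and $k\geq50\log_2B$ be integers, and let $q$ be uniform on $\{2^k,\dots,2^{k+1}-1\}$. For every integer $W$ with $1\leq W\leq e^B$, the probability that $q$ divides $W$ is at most $1/10$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:active}]
Set
\[
K=2^L,\qquad\Delta=\frac2K\leq\frac12,\qquad H=10L,\qquad k=\lceil50\log_2(20L)\rceil.
\]
Then $k\geq267$ and $k=O(\log L)$.

\medskip\noindent\textbf{Step 1: A monitor and its fingerprints.}
The \emph{exact monitor} reads coins $c_1,c_2,\ldots\in\{\pm1\}$. Its state is a triple $(i,w,\ell)$, initially $(0,1,0)$. On reading $c$, it moves to
\[
\begin{cases}
(i+1,\ 2w,\ 0)&\text{if }i<L,\\
(L,\ w-1,\ \ell+1)&\text{if }i=L,\ \ell<H,\ c=+1,\\
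(L,\ w+1,\ 0)&\text{if }i=L,\ \ell<H,\ c=-1,\\
(L,\ w,\ H)&\text{if }i=L,\ \ell=H.
\end{cases}
\]
The first $L$ coins only bring the counter $w$ to $K$. The counter then follows the walk
\[
W_t=K-\sum_{j=1}^tc_{L+j},\qquad t\geq0,
\]
until $H$ consecutive steps of the walk are heads. At that point the monitor freezes. We call this a \emph{timeout}.

For a \emph{key} $u\in\{0,\dots,2^k-1\}$, let $q=2^k+u$. The \emph{monitor with key $u$} follows the same rules with $w$ reduced modulo $q$. Let $y_t(u)$ be its state after $t$ coins. This state is $(i,w\bmod q,\ell)$ whenever the exact state is $(i,w,\ell)$. The initial state $y_0=(0,1,0)$ does not depend on $u$. A state is \emph{accepting} if it has the form $(L,0,\ell)$ with $\ell<H$.

Each of the three components fits in $k+1$ bits, so a state is encoded by $d=3(k+1)$ bits. The update $\mathrm{Step}(u,y,c)$ and the acceptance test $\mathrm{Acc}(y)$ use a constant number of additions, subtractions, comparisons and selections. In particular, reduction modulo $q$ takes only one conditional addition or subtraction of $q$. Both maps therefore have circuits with $O(k)$ gates. Their values on invalid encodings play no role.

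\medskip\noindent\textbf{Step 2: The formula.}
The key will be given by the $k$ random bits that follow $\st{stop}$. Define
\begin{align*}
\mathrm{key}_j&=\F(\st{stop}\wedge b_j),&&j=1,\dots,k,\\
\mathrm{match}&=\#\wedge\bigwedge_{j=1}^k(b_j\leftrightarrow\mathrm{key}_j),\\
Y_j&=\neg\mathrm{match}\U(\mathrm{match}\wedge b_{k+j}),&&j=1,\dots,d.
\end{align*}
The tuple $Y$ finds the next symbol $\#$ that is followed by the key, and reads the $d$ bits after that copy of the key. Let $Y^+$ be obtained by applying $\mathrm{Next}$ to each component of $Y$. Let $Y^{\mathrm{new}}=\mathrm{Step}(\mathrm{key},Y,\st h)$, where the truth value of $\st h$ encodes the coin. With $\mathrm{more}=\X\F\,\mathrm{coin}$, put
\begin{align*}
\mathrm{check}&=\big(\mathrm{more}\to[Y^+=Y^{\mathrm{new}}]\big)\wedge\big(\neg\mathrm{more}\to\mathrm{Acc}(Y^{\mathrm{new}})\big),\\
\varphi&=\F\,\st{win}\vee\Big(\F\,\st{stop}\wedge[Y^+=y_0]\wedge\G(\mathrm{coin}\to\mathrm{check})\Big).
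\end{align*}
This formula has size $O(k)=O(\log L)$. It is true on $\st{start}\,\st{win}^\omega$ and false on $\st{start}\,\st{lose}^\omega$.

Consider any path of the active family on which the policy plays. If the path never visits $\st{stop}$, then $\varphi$ is false. Otherwise it visits $\st{stop}$ exactly once. Before that visit it has coins $c_1,\dots,c_T$ at positions $n_1<\dots<n_T$, where $T\geq1$. Let $u$ be encoded by the $k$ bits after $\st{stop}$. The tuple $\mathrm{key}$ equals $u$ at all positions up to $\st{stop}$.

Whatever the policy has written, $Y$ has some value $Y(n_t)\in\{0,1\}^d$ at position $n_t$. On this path, $\varphi$ asserts exactly that
\[
Y(n_1)=y_0,\qquad Y(n_{t+1})=\mathrm{Step}(u,Y(n_t),c_t)\ \text{ for }t<T,\qquad\mathrm{Acc}\big(\mathrm{Step}(u,Y(n_T),c_T)\big).
\]
By induction on $t$,
\begin{equation}\label{eq:semantics}
\varphi\text{ holds}\iff Y(n_t)=y_{t-1}(u)\text{ for all }t\leq T,\text{ and }y_T(u)\text{ is accepting}.
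\end{equation}

In the remaining steps, we take the coins from an infinite i.i.d.\ sequence with mean $\theta$, so that $W_t$ is defined for all $t$. When $|\theta|=\Delta$, the probability that the walk ever moves a distance $K$ against its drift is
\begin{equation}\label{eq:ruin}
\Big(\frac{1-\Delta}{1+\Delta}\Big)^K\leq e^{-2\Delta K}=e^{-4}.
\end{equation}

\medskip\noindent\textbf{Step 3: No policy does well when $\theta=-\Delta$.}
Fix any policy in $\Pi_\infty$ that plays. The walk drifts upward, so by \eqref{eq:ruin} it ever reaches $0$ with probability at most $e^{-4}$.

Let $T_0=H4^{H+1}$, and divide the first $T_0$ steps of the walk into $4^{H+1}$ blocks of length $H$. Each block is all heads with probability at least $4^{-H}$. Thus the probability that no block is all heads is at most $e^{-4}$.

Suppose that neither of these two events occurs and that $\varphi$ holds. By \eqref{eq:semantics}, the policy stops after $T\geq L$ coins, no timeout has occurred, and $q$ divides $W_{T-L}$. The absence of a timeout gives $T-L<T_0$. Since $H\geq20$,
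\[
1\leq W_{T-L}\leq K+T_0\leq(4H+1)4^H\leq e^{2H}=e^{20L}.
\]
The integer $W_{T-L}$ is determined by the history up to $\st{stop}$. Given that history, the key is uniform. Lemma~\ref{lem:finger} with $B=20L$ shows that the probability of stopping with $W_{T-L}\in[1,e^{20L}]$ divisible by $q$ is at most $1/10$. Hence, for every $M$,
\[
v(-\Delta)\leq2e^{-4}+\frac1{10}<\frac14.
\]

\medskip\noindent\textbf{Step 4: One policy does well when $\theta=\Delta$.}
Consider the following policy. It plays, and it tracks the exact monitor. Immediately after coin $c_t$, it writes a table with one record for each possible key $u'$:
\[
\#\quad\langle\text{the $k$ bits of }u'\rangle\quad\langle\text{the $d$ bits of }y_{t-1}(u')\rangle.
\]
The table is a function of the exact state before $c_t$. After writing it, the policy updates the exact state using $c_t$. It chooses $\st{stop}$ if now $w\in\{0,2K\}$ or $\ell=H$, and chooses $\st{toss}$ otherwise.

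The policy stores the exact state, the latest coin, and a position in the table. Its number of memory states is at most
\[
(L+1)(2K+1)(H+1)\cdot2\cdot\big(2^k(1+k+d)+1\big)\leq2^{L+4k}\leq2^LL^{C_0}
\]
for a large enough constant $C_0$.

Whichever key $u$ is drawn, the first position after $n_t$ at which $\mathrm{match}$ holds is the record for $u$ in the $t$-th table. So $Y(n_t)=y_{t-1}(u)$ for all $t$. By \eqref{eq:semantics}, $\varphi$ holds whenever the walk reaches $0$ before $2K$ and no timeout has occurred by then.

Let $\sigma$ be the first time at which $W_t\in\{0,2K\}$. By \eqref{eq:ruin}, $\Pr(W_\sigma=2K)\leq e^{-4}$. Wald's identity gives $\Delta\,\mathbb E[\sigma]=\mathbb E[K-W_\sigma]\leq K$, so $\mathbb E[\sigma]\leq K^2/2$.

A timeout by time $\sigma$ requires a run of $H$ heads that begins at some step $j\leq\sigma$. The event $\{\sigma\geq j\}$ depends only on the steps before $j$. Each step is heads with probability at most $3/4$, and $(3/4)^{10}<1/16$. The probability of such a timeout is therefore at most
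\[
\sum_{j\geq1}\Pr(\sigma\geq j)\Big(\frac34\Big)^H\leq\frac{4^L}{2}\cdot16^{-L}\leq\frac1{32}.
\]
For every $M\geq2^LL^{C_0}$, we conclude that $v(\Delta)\geq1-e^{-4}-1/32>3/4$. Together with Step~3, this shows that $\varphi$ is $2^{1-L}$-sharp.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:finger}}\label{app:finger}

\begin{proof}
A positive integer $a$ has at most $2^{k+1}/a$ positive multiples below $2^{k+1}$, so it divides $q$ with probability at most $2/a$. With $r$ ranging over the primes,
\[
\mathbb E\log\gcd(q,W)\leq\sum_{r\mid W}\sum_{j\geq1}\frac{2\log r}{r^j}=2\sum_{r\mid W}\frac{\log r}{r-1}.
\]
The primes $r>B$ contribute at most $(\log W)/B\leq1$ to the last sum. For the other primes, Mertens' first theorem gives $\sum_{r\leq B}(\log r)/r\leq\log B+2$. Also,
\[
\sum_{r}\Big(\frac{\log r}{r-1}-\frac{\log r}{r}\Big)\leq\sum_{a\geq2}\frac{\log a}{a(a-1)}=\sum_{a\geq2}\frac{\log a-\log(a-1)}{a-1}\leq\sum_{a\geq2}\frac1{(a-1)^2}<2.
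\]
Thus $\mathbb E\log\gcd(q,W)\leq2(\log B+5)$. If $q$ divides $W$, then $\log\gcd(q,W)\geq k\log2$. The hypotheses imply $k\geq267$, so Markov's inequality gives
\[
\Pr(q\text{ divides }W)\leq\frac{2\log_2B}{k}+\frac{10}{k\log2}\leq\frac1{25}+\frac{10}{267\log2}<\frac1{10}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $k=\lfloor m/C_0\rfloor$, which is at least $m/(2C_0)$. Proposition~\ref{prop:passive} gives a $\Delta$-sharp formula of size at most $m$ with $\Delta^{-2}=4^k\geq2^{m/C_0}$, for every $M$.

Next, let $\widetilde M=\min\{M,2^{2^{m/C_0}}\}$. Choose an absolute constant $M_0\geq16$ such that $2\sqrt x\,(\log_2x)^{C_0}\leq x$ for all $x\geq M_0$. Suppose that $\widetilde M\geq M_0$, and take $L=\lceil\frac12\log_2\widetilde M\rceil$. Then $2\leq L\leq\log_2\widetilde M\leq2^{m/C_0}$, so
\[
C_0\log_2L\leq m,\qquad2^LL^{C_0}\leq2\sqrt{\widetilde M}\,(\log_2\widetilde M)^{C_0}\leq M.
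\]
Proposition~\ref{prop:active} gives a $\Delta$-sharp formula of size at most $m$ with $\Delta^{-2}=4^{L-1}\geq\widetilde M/4$. If instead $\widetilde M<M_0$, the first formula already has $\Delta^{-2}\geq\widetilde M/M_0$.

In either case, one of the formulas satisfies $\Delta^{-2}\geq\max\{2^{m/C_0},\widetilde M\}/M_0$. The choice depends only on $m$ and $M$. Lemma~\ref{lem:testing} now gives the bounds for policy learning and for value estimation, with $c=1/(25000M_0)$.

Finally, the passive family with the action fixed to $\st{toss}$ is a twelve-state Markov chain whose satisfaction probability is $v(\theta)$. The last statement of Lemma~\ref{lem:testing}, applied to the first formula, gives the bound for Markov chains.
\end{proof}

\end{document}
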